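# Fixed region sequences are near-optimal for multi-agent planning with independent objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**
Hierarchical planners for robot teams first choose a sequence of regions and then decide how to act in each. We determine how much reward this architecture gives up against an optimal centralized policy that observes the whole environment. In our model, $m$ agents move deterministically on $\mathbb Z^d$ and serve independent objectives of bounded spatial extent. Each objective has arbitrary controlled dynamics and pays at most one unit in total, and the team earns at most $m$ per step. For a suitable tessellation into cubes of side $w$, the agents can fix all their passages between regions before observing anything, act on regional information only, and lose $O(\sqrt{\ln w/w})$ per agent and step. This bound is independent of the horizon, the team size, and the size of the environment. Instances with time windows show that no policy with sensing range $w$ has a better worst-case rate. For discounted rewards, our upper and lower bounds differ by a factor of order $\sqrt{\ln w}$. The main tool is a Chernoff bound that holds for every adaptive policy. For i.i.d. service objectives with $d\ge2$, long horizons, and teams too small to deplete the environment, we also construct a near-optimal periodic plan whose computation is independent of the horizon and the team size.

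**Keywords** Multi-agent planning · Hierarchical planning · Spatial abstraction · Dynamic domain reduction · Decentralized control · Causal coupling · Concentration of measure

## 1 Introduction

A team of vehicles that serves many spatially distributed objectives faces a decision process with exponentially many states. Ma et al. (2020) address this by dividing space into regions. Each agent selects a sequence of regions, called a *sub-environment*, and plans its tasks within that sequence. Their guarantees compare the selected plan with other plans of the same abstract form. They observe that the abstraction itself may sacrifice optimality, and they identify objectives that do not split well into regions as its main limitation.

We study the loss caused by the abstraction. A centralized policy can reroute any agent in response to an event anywhere in the environment, whereas a fixed sequence of regions cannot react at all. We show that, for independent objectives with bounded rewards, the advantage of reacting is small and is governed by the size of the regions.

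### 1.1 Literature review

We group the closest work into three classes.

The first class concerns hierarchy and locality in Markov decision processes. Options and task hierarchies restrict the available policies and may lose value (Sutton et al. 1999; Dietterich 2000). Wen et al. (2020) bound this loss in terms of the quality of a given collection of subgoal values. For networked systems, Qu et al. (2022) bound the effect of truncating information at a given distance by using the discount factor $\gamma$. Qu et al. (2020) treat average rewards under a weak-interaction condition. For mobile agents, DeWeese and Qu (2024) prove a loss of order $\gamma^{c}/(1-\gamma)$, where $c$ is about half the visibility radius, and show that this is tight in their model. Such bounds require either weak interactions or a radius exceeding the effective horizon $1/(1-\gamma)$. Our model is not comparable with theirs. It has deterministic motion and independent objectives, and these features allow a radius that does not grow with the horizon.

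The second class concerns stochastic routing. In general metrics, fixed routes achieve constant-factor guarantees for some bandit problems (Guha and Munagala 2013), but can lose unbounded factors in stochastic orienteering (Bansal and Nagarajan 2015; Alemán Espinosa and Swamy 2024). Ma and Karaman (2017) show that a short sensing range suffices for one vehicle that drifts forward through an i.i.d. field of light-tailed rewards. That vehicle never returns to a site, and its rewards do not evolve.

The third class supplies techniques. Partitions, random shifts, and prescribed crossing points come from geometric routing (Karp 1977; Arora 1998). Combining coarse path skeletons with concentration, and concatenating good path segments, are established methods in percolation (Alexander 1997; Gandolfi and Kesten 1994). Bounding the gain from a selection by its entropy is also familiar (Russo and Zou 2016). For static independent variables, the relevant concentration inequalities are those of Marton (1996) and Boucheron et al. (2000). Beiglböck and Zona (2025) construct a causal coupling of two processes and prove a horizon-free Pinsker inequality for it by clipping a density at one. Our Lemma 6.1 uses that coupling and that clipping idea for each objective. Its new content is that these couplings can be run simultaneously, under joint feedback control, with a single entropy budget.

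### 1.2 Statement of contributions

All results assume deterministic motion and independent, spatially localized objectives that each pay at most one unit. An *itinerary* is a sub-environment for each agent, together with the times and places at which the agent changes region. Our contributions are as follows.

1. *Itineraries are near-optimal.* Given any centralized policy of value $J$ over $T$ steps, we simulate it once on an independent copy of the environment and keep only its itinerary. With optimal control inside each region, the expected reward is at least
$$\Big(1-\frac{dr}{w}\Big)J-\sqrt{\frac{2J\,mT\ln(2ed\,w^d)}{w}},$$
where $r$ bounds the diameter of an objective (Theorem 6.2). Agents may be heterogeneous and may cooperate. Objectives may be partially observed, non-Markovian, and evolve while unattended.

2. *The rate is optimal.* If the team earns at most $m$ per step, the loss is $O(\sqrt{\ln w/w})$ per agent and step for fixed $d$ and $r$. For $T\ge14w$ and large $w$, there are instances on which every policy with sensing range $w$ loses this much, even with free communication (Theorem 6.3). With discounting, our upper bound has an additional factor of order $\sqrt{\ln w}$.

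3. *A Chernoff bound for adaptive control.* The reward $R$ of every policy satisfies $\mathbb E e^{\lambda R}\le\exp((e^\lambda-1)V^*)$ for $\lambda\ge0$, where $V^*$ is the optimal expected reward (Theorem 6.1).

4. *Planning whose cost is independent of the horizon.* For i.i.d. service objectives in dimension $d\ge2$, one periodic plan loses $O(\varepsilon)$ per agent and step. This holds for long horizons $H$ and teams of size up to a constant, depending on $\varepsilon$, times $H^{d-1}$ (Theorem 7.1).

We do not analyze the greedy search of Ma et al. (2020), and we do not claim that a best itinerary can be found efficiently in general.

### 1.3 Organization

Section 2 collects facts on relative entropy, and Sect. 3 states the model. Section 4 defines the abstractions used by the algorithm of Sect. 5. Section 6 proves the upper and lower bounds. Section 7 treats uniformly random environments, and Sect. 8 concludes.

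### 1.4 Notation

Logarithms are natural, and $y_{0:t}=(y_0,\dots,y_t)$. Two sites of $\mathbb Z^d$ are adjacent if their $\ell_1$ distance is one. Other distances and diameters refer to $\ell_\infty$. We write $\operatorname{Ent}(S)$ for the Shannon entropy of $S$, and set $\Lambda=\ln(2ed\,w^d)$.

## 2 Preliminaries on relative entropy

For laws $Q\ll P$ on a finite set, let $D(Q\|P)=\mathbb E_Q\ln(Q/P)$. Suppose the set consists of sequences of a fixed length. Let $q_z$ and $p_z$ be the conditional laws of the entry following a prefix $z$. The chain rule states that
$$D(Q\|P)=\mathbb E_Q\sum_{z}D(q_z\|p_z),\tag{2.1}$$
where $z$ ranges over the proper prefixes of the random sequence. If $E$ is an event with $P(E)>0$ and $Q$ is proportional to $e^{f}\mathbf 1_E P$, then
$$\ln\mathbb E_P[e^f\mathbf 1_E]=\mathbb E_Qf-D(Q\|P).\tag{2.2}$$
In particular, $D(P(\cdot\mid E)\,\|\,P)=-\ln P(E)$.

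The function $\Phi(x)=x-1-\ln x$ is nonnegative on $(0,\infty)$ and vanishes at $1$. For $x\in(0,1]$, $b\in[0,1]$, and $\lambda\ge0$,
$$(1-x)^2\le2\Phi(x),\qquad \lambda b-\Phi(x)\le(e^\lambda-1)\,bx.\tag{2.3}$$
The first inequality holds because $\Phi'(1)=0$ and $\Phi''\ge1$ on $(0,1]$. For the second, note that $\lambda b-\Phi(x)\le b(\lambda-\Phi(x))$ and $\lambda-\Phi(x)=\ln(e^\lambda x)+1-x\le(e^\lambda-1)x$.

## 3 Problem statement

There are $m$ agents with known initial positions in $\mathbb Z^d$. At each step $t=1,\dots,T$, agent $\alpha$ chooses a position $x_{\alpha,t}$, equal or adjacent to $x_{\alpha,t-1}$, and a command from a finite set. These choices form the joint action $a_t$. An agent may be barred from specified moves at specified times, and sites may have capacities. These restrictions are known in advance, and standing still is feasible. Objectives do not restrict motion, so an agent can always leave unfinished work.

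Each objective $o$ in a finite set $\mathcal O$ has a *footprint* $F_o\subset\mathbb Z^d$ of diameter at most $r$. Its input $a^o_t$ lists the agents in $F_o$ at step $t$, with their positions and commands. It emits observations $y_{o,0},y_{o,1},\dots$ from a finite set.

**Assumption 3.1** Given everything up to and including the choice of $a_t$, the observations $y_{o,t}$, $o\in\mathcal O$, are independent. The law of $y_{o,t}$ is a known kernel $p_o(\cdot\mid y_{o,0:t-1},a^o_{1:t})$. The initial observations $y_{o,0}$ are independent as well.

**Assumption 3.2** Each objective makes nonnegative payments, determined by its own observations and inputs so far. Their total $R_o$ is at most $1$.

A waypoint that is present with some probability is an objective with $r=0$. The model also covers random service times, random arrivals with deadlines, and tasks that need several agents. Hidden states that are independent across objectives are handled by replacing payments with their conditional expectations.

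A *policy* chooses feasible joint actions from all past observations and actions, possibly using randomization. Its value is $J(\pi)=\mathbb E_\pi R$, where $R=\sum_oR_o$, and $V^*$ is the optimal value. For a nonempty set $\mathcal C$ of feasible action sequences, $V(\mathcal C)$ is the optimal value among policies whose action sequence lies in $\mathcal C$ with probability one.

An instance has *unit rate* if the payments in each step total at most $m$. In the discounted problem the horizon is infinite, and payments at step $t$ have weight $\gamma^{t-1}$. We write $V^*_\gamma$ for its optimal value and $H=1/(1-\gamma)$ for its effective horizon.

## 4 Abstractions

### 4.1 Regions

Fix an integer $w\ge2$ and a shift $\xi\in\{0,\dots,w-1\}$. The *regions* are the cubes
$$(\xi,\dots,\xi)+wu+\{0,\dots,w-1\}^d,\qquad u\in\mathbb Z^d.$$
An objective *belongs* to a region if its footprint lies in that region. Otherwise it is *cut*. If $\xi$ is uniform, a given lattice edge joins different regions with probability $1/w$, and a given objective is cut with probability at most $dr/w$.

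### 4.2 Itineraries

The *itinerary* of an action sequence records every step at which an agent changes region, together with the edge it uses. It therefore determines the region of every agent at every time. Let $\mathcal F_s$ be the set of feasible action sequences with itinerary $s$.

Once $s$ is fixed, feasibility can be checked separately in each region. Each visit must begin and end at the prescribed sites and times, and must respect the restrictions inside the region.

### 4.3 Regional problems

Given $s$, a *controller* for region $B$ chooses the positions and commands of the agents that $s$ places in $B$, subject to these constraints. It may use only the record of $B$, which consists of its own earlier decisions and the observations so far of objectives belonging to $B$. Let $V_B(s)$ be the largest expected reward it can obtain from those objectives.

An *itinerary policy* consists of a shift, an itinerary, and one controller per region. No information passes between regions during its execution.

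**Lemma 4.1** *Under Assumptions 3.1–3.2, optimal controllers for an itinerary $s$ earn at least $\sum_BV_B(s)$. If the payments of cut objectives are set to zero, then $V(\mathcal F_s)=\sum_BV_B(s)$.*

*Proof* An objective belonging to $B$ receives inputs only from agents in $B$. Optimal controllers therefore earn $\sum_BV_B(s)$ from the uncut objectives, and cut objectives can only add to this.

Conversely, let $\sigma$ be a policy that follows $s$ with probability one. A controller for $B$ can simulate $\sigma$. It uses the true observations of objectives belonging to $B$, draws all other observations privately from their kernels, and executes the part of each joint action that concerns $B$. By Assumption 3.1, the resulting history has the same law as under $\sigma$. Hence $\sigma$ earns at most $V_B(s)$ from the objectives belonging to $B$. Summing over $B$ completes the proof. □

## 5 Planning with a sampled itinerary

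The algorithm takes a reference policy $\pi$, which may be optimal or may come from any centralized planner. It uses $\pi$ once, in simulation, before the true environment is observed.

> **Algorithm 1: Sampled itinerary planning**
> 1. Draw the shift $\xi$ uniformly from $\{0,\dots,w-1\}$.
> 2. Run $\pi$ on a simulated environment, independent of $\xi$ and of the true environment.
> 3. Record the itinerary $s$ of this run and discard everything else.
> 4. For each region $B$ visited by $s$, compute a controller attaining $V_B(s)$.
> 5. Execute these controllers in the true environment.

If abstract region states are known before launch, the kernels $p_o$ can be conditioned on them, provided the objectives remain independent.

## 6 Performance analysis

We first bound the cost of making an arbitrary decision in advance. We then apply this bound to itineraries and show that the resulting rate is optimal.

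### 6.1 The cost of deciding in advance

Write a history as the sequence $(y_{\cdot,0},a_1,y_{\cdot,1},\dots,a_T,y_{\cdot,T})$, listing the observations of each step one at a time in a fixed order.

We would like to run a policy as though a favorable event were certain to occur. Conditioning on that event changes the law of the observations, which we cannot do in the true environment. The next result shows that we can maintain a virtual history with the conditioned law, at the price of giving up some objectives.

**Lemma 6.1** *Under Assumptions 3.1–3.2, let $P$ be the law of the history under some policy, and let $Q\ll P$. There are a policy $\sigma$ and functions $\rho_o$ of the history, with values in $(0,1]$, such that:*

*(i) the action sequence has the same law under $\sigma$ as under $Q$;*

*(ii) $J(\sigma)\ge\sum_o\mathbb E_Q[R_o\rho_o]$;*

*(iii) $\sum_o\mathbb E_Q\Phi(\rho_o)\le D(Q\|P)$.*

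*Proof* We consider only prefixes of positive $Q$-probability. If the entry after $z$ is an observation of $o$, then $p_z$ is the kernel $p_o$ evaluated on the inputs and observations of $o$ in $z$. Set $\rho_o=1$ on the empty prefix. When an observation $y$ of $o$ is appended to $z$, set
$$\rho_o(zy)=\min\Big\{1,\ \rho_o(z)\frac{p_z(y)}{q_z(y)}\Big\}.\tag{6.1}$$
All other entries leave $\rho_o$ unchanged. Since $Q\ll P$, these values are positive.

*Construction.* The policy $\sigma$ maintains a virtual prefix $z$ and marks each objective *live* or *lost*. Initially all objectives are live.

If the next entry is an action, $\sigma$ draws it from $q_z$, appends it to $z$, and executes it.

If the next entry is an observation of $o$, put
$$g(y)=\min\{q_z(y),\rho_o(z)p_z(y)\},\qquad G=\sum_yg(y).$$
If $o$ is live and its true observation is $y$, then $\sigma$ accepts $y$ with probability $g(y)/(\rho_o(z)p_z(y))$. In that case it appends $y$, and $o$ stays live. If $y$ is rejected, or if $o$ was already lost, then $o$ is marked lost and $\sigma$ appends a sample from $(q_z-g)/(1-G)$.

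*Invariant.* We claim that the virtual prefix has law $Q$ and that, conditional on its value $z$, the marks are independent, with $o$ live with probability $\rho_o(z)$.

This holds initially and is preserved when an action is appended. Consider an observation of $o$. True and virtual inputs always agree, and true and virtual observations of a live objective have agreed so far. Hence, if $o$ is live, its true observation has law $p_z$, regardless of the other marks. Conditional on $z$,
$$\Pr(\text{append }y,\ o\text{ live afterwards})=g(y).$$
The remaining probability is $1-G$, so the residual law is needed only when $G<1$, and
$$\Pr(\text{append }y,\ o\text{ lost afterwards})=q_z(y)-g(y).$$
Thus the appended entry has law $q_z$. Given that it equals $y$, the objective is live with probability $g(y)/q_z(y)=\rho_o(zy)$. The transition depends only on $z$ and the mark of $o$. The other marks therefore keep their conditional laws and are independent of the new mark of $o$. This proves the invariant.

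Property (i) follows at once. An objective that is live at the end pays the same amount in the true and virtual histories, and all other payments are nonnegative. This gives (ii).

*Entropy budget.* Since $\Phi\ge0=\Phi(1)$, we have $\Phi(\min\{1,x\})\le\Phi(x)$. At an observation of $o$, writing $\rho=\rho_o(z)$, we obtain
$$\begin{aligned}
\mathbb E_{y\sim q_z}\Phi(\rho_o(zy))
&\le\mathbb E_{y\sim q_z}\Big[\rho\frac{p_z(y)}{q_z(y)}-1-\ln\rho+\ln\frac{q_z(y)}{p_z(y)}\Big]\\
&\le\Phi(\rho)+D(q_z\|p_z).
\end{aligned}$$
So each entry increases $\sum_o\Phi(\rho_o)$ by at most $D(q_z\|p_z)$ in conditional expectation. The sum starts at zero, and (2.1) gives (iii). □

**Theorem 6.1** *Under Assumptions 3.1–3.2, the following hold for every policy $\pi$.*

*(i) For every nonempty set $\mathcal C$ of feasible action sequences and every $\lambda\ge0$,*
$$\mathbb E_\pi\big[e^{\lambda R}\,\mathbf 1\{a_{1:T}\in\mathcal C\}\big]\le\exp\big((e^\lambda-1)V(\mathcal C)\big).$$

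*(ii) Let $S$ be any function of the action sequence, let $\mathcal C_s$ be the set of feasible sequences on which it equals $s$, and let $P$ be the law of the history under $\pi$. Then*
$$\sum_sP(S=s)\,V(\mathcal C_s)\ \ge\ J(\pi)-\sqrt{2J(\pi)\operatorname{Ent}(S)}.$$

*Proof* (i) We may assume that the event has positive probability. Let $Q$ be proportional to $e^{\lambda R}\mathbf 1\{a_{1:T}\in\mathcal C\}P$. The policy of Lemma 6.1 acts within $\mathcal C$. By (2.2), (2.3), and the lemma, the logarithm of the left-hand side is
$$\begin{aligned}
\lambda\mathbb E_QR-D(Q\|P)&\le\sum_o\mathbb E_Q[\lambda R_o-\Phi(\rho_o)]\\
&\le(e^\lambda-1)\sum_o\mathbb E_Q[R_o\rho_o]\le(e^\lambda-1)V(\mathcal C).
\end{aligned}$$

(ii) Apply Lemma 6.1 to each $Q_s=P(\cdot\mid S=s)$, obtaining functions $\rho^s_o$. Put $\rho_o=\rho_o^S$. Averaging over $s$ gives
$$\sum_sP(S=s)V(\mathcal C_s)\ge\sum_o\mathbb E_P[R_o\rho_o],\qquad\sum_o\mathbb E_P\Phi(\rho_o)\le\operatorname{Ent}(S).$$
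By the Cauchy–Schwarz inequality, $R_o^2\le R_o$, and (2.3),
$$\sum_o\mathbb E_P[R_o(1-\rho_o)]\le\Big(\sum_o\mathbb E_PR_o^2\Big)^{1/2}\Big(\sum_o\mathbb E_P(1-\rho_o)^2\Big)^{1/2}\le\sqrt{2J(\pi)\operatorname{Ent}(S)}.\qquad\square$$

Neither bound depends on how many observations an objective emits. The right-hand side of (i) is the moment generating function of a Poisson variable. It cannot be improved, as many independent Bernoulli payments of small mean show.

### 6.2 Performance of itinerary policies

**Theorem 6.2** *Under Assumptions 3.1–3.2, let $\pi$ be any policy and put $J=J(\pi)$. The expected reward of Algorithm 1 is at least*
$$\Big(1-\frac{dr}{w}\Big)J-\sqrt{\frac{2J\,mT\Lambda}{w}}.$$
*In particular, some itinerary policy earns at least this amount.*

*Proof* Fix $\xi$. Let $S_\xi$ be the itinerary of $\pi$, and let $J_\xi\le J$ be its expected reward from uncut objectives. Apply Theorem 6.1(ii) with the payments of cut objectives set to zero. By Lemma 4.1, the expected reward of the algorithm given $\xi$ is at least
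$$J_\xi-\sqrt{2J\operatorname{Ent}(S_\xi)}.\tag{6.2}$$
By Sect. 4.1, $\mathbb E_\xi J_\xi\ge(1-dr/w)J$.

To bound the entropy, encode the itinerary by one symbol per agent and step. The symbol either says that the agent stays in its region, or names one of the $2dw^{d-1}$ edges leaving that region, in coordinates relative to the region. Since the initial positions are known, the symbols determine $S_\xi$.

If the agent changes region at a given step with probability $\beta$, its symbol has entropy at most
$$\beta\ln\frac e\beta+\beta\ln(2dw^{d-1})=:\psi(\beta).$$
The function $\psi$ is concave and increasing on $[0,1]$. The run of $\pi$ is independent of $\xi$, so $\mathbb E_\xi\beta\le1/w$. Subadditivity of entropy and Jensen's inequality give
$$\mathbb E_\xi\operatorname{Ent}(S_\xi)\le mT\,\psi(1/w)=\frac{mT\Lambda}{w}.$$
Averaging (6.2) over $\xi$ and using the concavity of the square root proves the result. □

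**Corollary 6.1** *Consider a unit-rate instance satisfying Assumptions 3.1–3.2.*

*(i) For horizon $T$, some itinerary policy earns at least*
$$V^*-mT\Big(\frac{dr}{w}+\sqrt{\frac{2\Lambda}{w}}\Big).$$

*(ii) For discount factor $\gamma$, some itinerary policy earns at least*
$$V^*_\gamma-mH\Big(\frac{dr+1}{w}+\sqrt{\frac{2\Lambda(1+\ln w)}{w}}\Big).$$

*Proof* For (i), take $\pi$ optimal and use $V^*\le mT$.

For (ii), truncate at $T=\lceil H\ln w\rceil\le H(1+\ln w)$. The discarded reward is at most $mH\gamma^T\le mH/w$. The discounted payments satisfy Assumption 3.2, and their optimal total is at most $mH$. Apply Theorem 6.2 to the truncated problem, and let the agents stand still afterwards. □

For fixed $d$ and $r$, regions of side $O(\varepsilon^{-2}\ln(1/\varepsilon))$ thus suffice for a loss of $\varepsilon$ per agent and step in (i). No assumption is made on how the objectives cluster in space, because the choice of shift takes care of unfavorable boundaries.

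**Remark 6.1** (Size of the plan) Suppose that $r=0$, that each site holds at most one objective, and that each objective is a fully observed controlled Markov chain whose payments depend on its current transition. Suppose also that the numbers of states and commands and the site capacities are bounded by constants. For fixed $w$ and $d$, a regional problem then has a bounded number of states per step. An itinerary can therefore be evaluated, and its controllers computed, in time polynomial in $T$ and the size of the instance. In particular, unit-rate instances have policies of polynomial size within $\varepsilon mT$ of optimal, for each fixed $\varepsilon$. □

### 6.3 A matching lower bound

Call a policy *$w$-local* if it learns $y_{o,0:t}$ only when some agent is within distance $w$ of $F_o$ at time $t$. Memory, randomization, and communication are unrestricted. Every itinerary policy is $w$-local.

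**Theorem 6.3** *There are absolute constants $c_0>0$ and $w_0$ with the following property. For all $d,m\ge1$, $w\ge w_0$, and $T\ge14w$, there is a unit-rate instance with $r=0$, satisfying Assumptions 3.1–3.2, in which every $w$-local policy earns at most*
$$V^*-c_0\,mT\sqrt{\frac{\ln w}{w}}.$$
*For $H\ge14w$, the same statement holds for discounted rewards, with $V^*_\gamma$ and $H$ in place of $V^*$ and $T$.*

*Proof* We describe an instance for one agent, starting at the origin. For $m$ agents, use independent copies so far apart that no agent can observe another copy within $T$ steps.

*The instance.* Time is divided into $\lfloor T/(14w)\rfloor$ independent rounds. Each round has a clock $t$ running from $-w$ to $13w$. Put $\Delta=\lceil w^{3/4}\rceil$ and $K=\lfloor w/\Delta\rfloor$.

For $0\le k<K$ and $1\le t\le6w$, place an objective at coordinate $t+k\Delta$ on the first axis. It pays only if the agent is there at clock time $t$. The objectives with a given $k$ form *lane $k$*. The payment is $1/2$ if $t\le5w$, and is an independent fair bit $b_{k,t}$ otherwise. Each bit is emitted as an observation of its objective at clock time $-w$.

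Let $X_k$ be the total payment of lane $k$, so that $\mathbb EX_k=3w$.

*A centralized policy.* The agent reads the bits, reaches the start of the best lane by time $0$, follows it, and returns to the origin by time $13w$.

By the Berry–Esseen theorem, for large $w$ each $X_k$ exceeds $3w+\frac12\sqrt{w\ln K}$ with probability at least $K^{-3/4}$. Some lane therefore does so with probability $1-o(1)$. Also $\mathbb E(3w-X_0)_+=O(\sqrt w)$. Hence
$$\mathbb E\max_kX_k\ge3w+\big(\tfrac14-o(1)\big)\sqrt{w\ln w}.\tag{6.3}$$

*Local policies.* Fix a round, allowing any position at its start. Let $x(t)$ be the agent's first coordinate. Say that the agent *meets* lane $k$ at time $t\in[1,6w]$ if $x(t)-t=k\Delta$.

The quantity $x(t)-t$ never increases, and it falls by at most two per step. The times at which a given lane is met thus form an interval. Each change of lane involves at least $\Delta/2-1$ unpaid steps.

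Let $\kappa$ be the first lane met during $1\le t\le w$. If there is none, set $\kappa=*$ and $X_*=3w$. The agent cannot see a bit of this round until $x>4w$. If this happens at a time in $[-w,w]$, then $x>2w$ from that time until time $w$, and no lane is met in that interval. Consequently $\kappa$ is independent of the bits of this round, and $\mathbb EX_\kappa=3w$.

Let $M$ be the maximum of $|\sum_{t\in I}(b_{k,t}-\frac12)|$ over all lanes $k$ and intervals $I\subseteq(5w,6w]$. We claim that the reward of the round is at most $X_\kappa$ whenever $M\le\Delta/16$. There are three cases.

- If $\kappa=*$, the reward is at most $4w/2+w=3w$.
- If $\kappa\ne*$ and only one lane is met, the reward is at most $X_\kappa$.
- If $\kappa\neq*$ and $j\ge2$ lanes are met, then for $\Delta\ge8$ the reward is at most
$$3w-\tfrac12(j-1)\big(\tfrac\Delta2-1\big)+jM\le3w-M\le X_\kappa.$$

In every case the reward is at most $X_\kappa+w$. Hoeffding's inequality gives
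$$\Pr(M>\Delta/16)\le2w^3e^{-\sqrt w/128}.$$
A local policy therefore earns at most $3w+o(1)$ per round in expectation. There are at least $T/(28w)$ rounds, so comparison with (6.3) proves the first statement.

For the discounted statement, take $T=\lfloor H\rfloor$ and multiply the payments at step $t\le T$ by $\gamma^{T-t}$. The discounted reward of any policy is then $\gamma^{T-1}\ge1/e$ times its reward in the original instance. □

**Remark 6.2** (Need for independence) Take $d=1$ and one agent at the origin. Let a single fair coin decide whether unit payments are available at the space-time points $(t,t)$ or at $(-t,t)$, for $w<t\le T$. The objectives reveal the coin at time zero, but none is within sensing range. The agent must choose a direction at its first step, so a $w$-local policy earns at most half the optimum. Thus the independence in Assumption 3.1 cannot simply be dropped. □

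## 7 Planning in uniformly random environments

The simulations of Ma et al. (2020) use uniformly scattered waypoints. For a lattice version of this scenario, we can dispense with a reference policy for the full problem.

**Assumption 7.1** We have $d\ge2$. The agents are identical, and there are no barred moves or capacities. Each site holds one objective, whose type is drawn i.i.d. from a finite set and is observed at time zero. An objective can be started only once, by an agent at its site, with ties broken by index. Its duration, at least one step, and its reward, in $[0,1]$, have a finitely supported joint law that depends on the type. They are revealed on completion. The reward is paid if the agent stays for the full duration, and is forfeited otherwise.

For each horizon only finitely many objectives are reachable, and the others can be omitted. This gives a unit-rate instance of Sect. 3 with $r=0$. Let $V^*_T$ be its optimal value for horizon $T$. Constants in this section depend only on $d$.

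**Theorem 7.1** *Under Assumption 7.1, let $0<\varepsilon\le1/2$. There are integers $w=O(\varepsilon^{-2}\ln(1/\varepsilon))$ and $n=w\lceil\varepsilon^{-4}\rceil$, and a periodic single-agent itinerary policy of period $O(n)$, with the following properties.*

*The policy can be computed from $\varepsilon$, $d$, and the law of one objective. Suppose that*
$$H\ge n/\varepsilon,\qquad m\le\varepsilon^{d+1}(H/w)^{d-1}.$$
*From arbitrary initial positions, let each agent walk to an independently and randomly translated copy of the plan and then follow it, without communication. For every $T$, the expected team reward in the first $T$ steps is at least*
$$V_T^*-O(\varepsilon)\,m\,(H+T^2/H).\tag{7.1}$$
*In particular, the loss is $O(\varepsilon mH)$ for horizon $T=H$, and also for discount factor $\gamma=1-1/H$.*

*Proof* Choose the least $w\ge2$ with $2\Lambda/w\le\varepsilon^2$, and put $N=\lceil\varepsilon^{-4}\rceil$ and $n=wN$. Let $v_T\le T$ be the optimal value of a single agent over $T$ steps. It does not depend on the starting site.

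*Step 1: an upper bound on the optimum.* A lone agent that knows the types can simulate the other agents, privately drawing the outcomes of the objectives they start. It can thereby collect the expected share of any one team member. Hence $V_T^*\le mv_T$.

Apply Theorem 6.1(ii) to an optimal single-agent policy, with $S$ listing its positions at times $n,2n,\dots$. Then
$$\operatorname{Ent}(S)\le(T/n)\,d\ln(2n+1).$$

Consider any policy for which these positions are fixed, and any one of the resulting blocks of at most $n$ steps. The objectives started and completed within the block yield at most $v_n$ in expectation. Indeed, an agent placed at the block's initial position in the untouched environment can simulate the earlier steps and then imitate the policy. At most one further objective is completed in the block. Therefore
$$v_T\le\Big(\frac Tn+1\Big)(v_n+1)+T\sqrt{\frac{2d\ln(2n+1)}{n}}\le\frac{v_n}{n}\,T+O(\varepsilon T+\varepsilon H).\tag{7.2}$$

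*Step 2: a periodic plan.* By Theorem 6.2 and Lemma 4.1, there are a shift and a single-agent itinerary $s$ of $n$ steps with
$$\sum_{u\in U}V_u(s)\ge v_n-\varepsilon n.$$
Here $U\subset\mathbb Z^d$ indexes the visited regions. Translate the instance so that the shift is zero and the starting site $x_0$ lies in region $0$.

Any $w$ consecutive positions meet at most $2^d$ regions. Thus $|U|\le2^d(N+1)\le2^{d+1}N$. The diameter of $U$ is at most $N$.

Let $u^*$ index the final region, and put $L=\lceil\varepsilon N\rceil$. Consider the $L^d$ vectors $\nu=u^*+\eta$ with $L\le|\eta_i|<2L$, where $\eta_i$ has the sign of $u^*_i$, taken positive if $u^*_i=0$. Each has $\|\nu\|_\infty\ge L$.

One period of the plan consists of executing $s$ and then walking to $x_0+w\nu$ without starting any objective. The walk can be given exactly $\ell=dw(2L+1)=O(\varepsilon n)$ steps. Period $i=0,1,\dots$ then works in the regions $U+i\nu$.

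Call $u\in U$ *repeated* if $u-u'=j\nu$ for some $u'\in U$ and some integer $j\ne0$. This forces $|j|\le N/L\le1/\varepsilon$. For fixed $u$, each pair $(u',j)$ determines at most one $\nu$. For a uniformly chosen $\nu$, it follows that
$$\Pr(u\text{ is repeated})\le\frac{2|U|}{\varepsilon L^d}\le\frac{2^{d+2}}{\varepsilon^3N}=O(\varepsilon),$$
where we used $d\ge2$. Since $\sum_uV_u(s)\le n$, some $\nu$ satisfies
$$\sum_{u\text{ not repeated}}V_u(s)\ge v_n-O(\varepsilon n).\tag{7.3}$$

The itinerary, its controllers, and $\nu$ can be found by finite enumeration and backward induction, without knowing $H$ or $m$. A controller that finds its region disturbed simply keeps to the itinerary.

*Step 3: deployment.* Put $W=\lceil\varepsilon H/w\rceil$. Each agent draws an independent uniform offset from $\{0,\dots,W-1\}^d$ and adds it to the index of its initial region. It walks to the copy of $x_0$ in the resulting region and starts the plan at time $t_0=dw(W+1)=O(\varepsilon H)$.

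Let $k$ be the number of periods completed by time $T$. Then
$$T-O(\varepsilon T+\varepsilon H)\le kn\le T.$$
In these periods each agent works in at most $k|U|\le2^{d+1}T/w$ regions. Conditional on one agent's offset, a given one of its regions is also used by another agent in these periods with probability at most
$$m\,\frac{2^{d+1}T/w}{W^d}\le2^{d+1}\,\frac{\varepsilon T}{H}.$$

A region used by only one agent in only one period yields its full value $V_u(s)$ in expectation. All other regions yield nonnegative rewards. By (7.3), each agent therefore earns at least
$$k\big(v_n-O(\varepsilon n)\big)-O(\varepsilon T/H)\,kn\ \ge\ \frac{v_n}{n}\,T-O(\varepsilon)\,(T+H+T^2/H).$$
Combining this with (7.2) and $T\le H+T^2/H$ proves (7.1).

Finally, the discounted reward of a policy is the average of its $T$-step rewards with weights $(1-\gamma)\gamma^{T-1}$. Hence $V^*_\gamma$ is at most the same average of $V_T^*$. Under these weights the mean of $T^2$ is at most $2H^2$, so averaging (7.1) gives the discounted bound. □

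After its initial walk, each agent follows a finite table whose size is independent of $H$ and $m$. The restriction to teams of order $H^{d-1}$ is natural. Agents leaving a common depot can reach only $O(H^d)$ sites in $H$ steps, so larger teams exhaust the available objectives.

## 8 Conclusions

For deterministic motion and independent, localized objectives with bounded rewards, the route between regions can be chosen before any observation is made. In unit-rate instances with fixed $d$ and $r$, and for horizons of at least $14w$, the worst-case loss per agent and step is $\Theta(\sqrt{\ln w/w})$. No policy with the same sensing range achieves a better order. The upper bound follows because an itinerary has little entropy, and a decision of entropy $h$ can be made in advance at a cost of at most $\sqrt{2Jh}$.

Several questions remain open. The discounted bounds differ by a factor of order $\sqrt{\ln w}$. Our lower bound uses time windows, and static i.i.d. waypoints may permit a faster rate. The computation in Theorem 7.1 is independent of the horizon but is by exhaustive search, so it grows rapidly with $1/\varepsilon$. Random travel times, tasks that cannot be abandoned, and weakly dependent objectives all lie outside the present model.
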